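# A Short Proof of the Characterization of Convex Semicoercive Functionals

Claude

*Autonomous unpublished manuscript*

Adly, Ernst and Théra showed that a proper convex lower semicontinuous functional on a real reflexive Banach space is semicoercive exactly when all its small uniform perturbations in the same class have a minimizer. We give a short proof, based on a geometric series and the Hahn–Banach theorem. The proof that semicoercivity is necessary is valid in every real Banach space.

*Keywords:* convex analysis, semicoercive functional, uniform perturbation, homothetic convex sets

*2020 Mathematics Subject Classification:* 49J27, 46N10, 52A41

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. Reflexivity is assumed only where it is mentioned. We write $\Gamma_0(X)$ for the class of proper convex lower semicontinuous functionals $\Phi:X\to\mathbb R\cup\{+\infty\}$, $\operatorname{Dom}\Phi$ for the set where $\Phi$ is finite, and $\operatorname{argmin}\Phi$ for its set of minimizers.

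One calls $\Phi$ *semicoercive* if, for some closed subspace $V$ of $X$,

$$\Phi(x+v)=\Phi(x),\quad\forall x\in X,\ \forall v\in V,$$

and $\operatorname{dist}(\cdot,V)$ is bounded on each level set $\{\Phi\le M\}$, $M\in\mathbb R$. The second condition says that the functional induced on $X/V$ is coercive. A *uniform perturbation* of $\Phi$ is a functional lying between $\Phi-\varepsilon$ and $\Phi+\varepsilon$ for some $\varepsilon>0$.

When $X$ is reflexive and $\Phi\in\Gamma_0(X)$ is semicoercive, weak compactness provides a minimizer for each uniform perturbation of $\Phi$ in $\Gamma_0(X)$. The main result of Adly, Ernst and Théra [1, Theorems 4.1 and 4.2] is the converse, for which arbitrarily small perturbations suffice.

Their proof, the only one we know of, uses twelve lemmas and an auxiliary theorem. It constructs two different perturbations, according to whether the kernel of the recession functional is a subspace. The harder case requires a passage to a quotient space, density properties of the barrier cone, the construction of a linear functional that does not attain its infimum on a given convex set, and a study of the closed convex hull of an epigraph and a point.

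We replace this by a single construction. If $\Phi$ has a minimizer and is not semicoercive, a level set of $\Phi$ contains a decreasing sequence of homothetic copies of itself which escapes to infinity. We separate the $n$-th copy from the ball of radius $n$ by a small affine functional. The perturbation is the supremum of these affine functionals and of $\Phi-\varepsilon$. No result of [1] is used.

Several ingredients are borrowed. Destroying the minimum by taking a maximum with an affine functional is an idea of [1, formula (36)]. The iteration in Lemma 3.2 is adapted from the usual proof of the open mapping theorem, and the nested construction imitates the proof of Baire's theorem (see [2, Chapter 2] for both). Taking limits of rescaled points of a convex set is standard in recession analysis [5, Section 8]. Convex functionals built from nested *bounded* convex sets with empty intersection are familiar in nonreflexive spaces; see [3] and its references.

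Section 2 fixes a normalization. The homothetic copies are constructed in Section 3 and the perturbation in Section 4. Section 5 comments on the hypotheses.

## 2. Background material and preliminary results

We need two forms of the Hahn–Banach theorem [2, Chapter 1].

**(H1)** Every $\Phi\in\Gamma_0(X)$ is the supremum of its continuous affine minorants.

**(H2)** If a nonempty convex set $C\subset X$ misses the open ball of center $0$ and radius $r>0$, there is $f\in X^*$ with $\|f\|=1$ and $\langle f,x\rangle\ge r$ for all $x\in C$.

Call $\Phi\in\Gamma_0(X)$ *normalized* if $\Phi(0)=\min\Phi=1$. For such a functional we set

$$K=\{x\in X:\Phi(x)\le2\}.$$

This convex set contains $0$, and

$$\frac{x}{\Phi(x)}\in K,\quad\forall x\in\operatorname{Dom}\Phi.\tag{1}$$

Indeed, for $t=1/\Phi(x)\in(0,1]$, convexity gives $\Phi(tx)\le t\Phi(x)+(1-t)\Phi(0)\le2$.

## 3. Homothetic copies of a level set

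**Theorem 3.1.** *Let $\Phi\in\Gamma_0(X)$ be normalized and not semicoercive. Then there are points $a_0=0,a_1,a_2,\dots$ of $X$ such that the sets $K_n=a_n+3^{-n}K$ satisfy, for every $n\ge1$,*

$$K_n\subset K_{n-1}\qquad\text{and}\qquad\|x\|>n,\quad\forall x\in K_n.$$

Each step of the construction is supplied by the following lemma.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, for every $r>0$ there is $z\in K$ such that $\|2z+y\|>r$ for all $y\in K$.*

**Proof of Lemma 3.2.** Let $F\subset X^*$ be the set of linear parts of the continuous affine minorants of $\Phi$, and let $V=\bigcap_{f\in F}\ker f$. This is a closed subspace, and by (H1) $\Phi$ is invariant under translation by $V$.

Suppose that the lemma fails for some $r$. Starting from any $x_0\in K$, we can then choose successively $x_1,x_2,\dots\in K$ with $\|2x_n+x_{n+1}\|\le r$. The vectors $v_n=(-2)^{-n}x_n$ satisfy

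$$\|v_{n+1}-v_n\|=2^{-n-1}\|2x_n+x_{n+1}\|\le2^{-n-1}r,$$

so they converge to some $v$ with $\|x_0-v\|\le r$.

Each $f\in F$ is bounded above on $K$, say by $c$. Thus $\langle f,v_n\rangle\le2^{-n}c$ for even $n$, and $\langle f,v_n\rangle\ge-2^{-n}c$ for odd $n$. In the limit $\langle f,v\rangle=0$. Hence $v\in V$.

We have shown that $\operatorname{dist}(\cdot,V)\le r$ on $K$. By (1), $\operatorname{dist}(x,V)\le r\,\Phi(x)$ for all $x\in\operatorname{Dom}\Phi$. So $\Phi$ is semicoercive, contrary to the assumption. □

**Proof of Theorem 3.1.** Given $a_{n-1}$, take $z$ from Lemma 3.2 with $r=3^n(n+\|a_{n-1}\|)$, and put $a_n=a_{n-1}+2\cdot3^{-n}z$. Then

$$K_n=a_{n-1}+3^{-n}(2z+K).$$

By convexity $2z+K\subset3K$, so $K_n\subset K_{n-1}$. Every point of $K_n$ has norm greater than $3^{-n}r-\|a_{n-1}\|=n$. □

## 4. The main result

**Theorem 4.1.** *Let $X$ be a real Banach space, and suppose that $\Phi\in\Gamma_0(X)$ is not semicoercive. For each $\varepsilon>0$ there is $\Psi\in\Gamma_0(X)$ with*

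$$\Phi-\varepsilon\le\Psi\le\Phi\qquad\text{and}\qquad\operatorname{argmin}\Psi=\emptyset.$$

This yields the characterization of [1] in the following form.

**Theorem 4.2 (Main Result).** *Let $X$ be a real Banach space and let $\Phi\in\Gamma_0(X)$.*

(i) *If, for some $\varepsilon>0$, every $\Psi\in\Gamma_0(X)$ with $\Phi-\varepsilon\le\Psi\le\Phi$ has a minimizer, then $\Phi$ is semicoercive.*

(ii) *If $X$ is reflexive and $\Phi$ is semicoercive, then every uniform perturbation of $\Phi$ in $\Gamma_0(X)$ has a minimizer.*

**Proof of Theorem 4.1.** If $\Phi$ has no minimizer, take $\Psi=\Phi$. Otherwise pick $u\in\operatorname{argmin}\Phi$ and replace $\Phi$ by

$$x\mapsto1+\frac2\varepsilon\big(\Phi(u+x)-\Phi(u)\big).\tag{2}$$

This reversible change affects neither semicoercivity nor the existence of minimizers. We may therefore assume that $\Phi$ is normalized and $\varepsilon=2$.

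Take $a_n$ and $K_n$ from Theorem 3.1, and note that $a_n\in K_n$. For $n\ge1$, (H2) gives $f_n\in X^*$ of norm one with $f_n\ge n$ on $K_n$. Define

$$g_n(x)=\frac{n-\langle f_n,x\rangle}{n\,3^n\|a_n\|},\qquad\Psi=\sup\{\Phi-2,\ g_1,\ g_2,\ \dots\}.$$

For $x\in\operatorname{Dom}\Phi$, the point $a_n+3^{-n}x/\Phi(x)$ lies in $K_n$ by (1). Applying $f_n$ to it, and then using $\Phi\ge1$, we get

$$-\langle f_n,x\rangle\le3^n\big(\|a_n\|-n\big)\Phi(x)\le3^n\|a_n\|\,\Phi(x)-n.$$

Therefore

$$g_n\le\frac{\Phi}{n}\quad\text{on }X.\tag{3}$$

It follows that $\Phi-2\le\Psi\le\Phi$. In particular $\Psi$ is proper, and as a supremum of convex lower semicontinuous functionals it belongs to $\Gamma_0(X)$.

For every $x\in X$ we have $\Psi(x)>0$, because $g_n(x)>0$ when $n>\|x\|$.

On the other hand, for $m\ge1$ the point $a_m$ lies in $K,K_1,\dots,K_m$. Hence $\Phi(a_m)\le2$, and $g_n(a_m)\le0$ for $n\le m$. For $n>m$, (3) gives $g_n(a_m)\le2/m$. Thus $\Psi(a_m)\le2/m$.

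The infimum of $\Psi$ is therefore $0$, and it is not attained. □

**Proof of Theorem 4.2.** Part (i) is the contrapositive of Theorem 4.1.

Part (ii) is classical, and we recall the argument. Let $V$ be the subspace in the definition of semicoercivity, and let $\Psi\in\Gamma_0(X)$ be a uniform perturbation of $\Phi$. On a line parallel to $V$, the functional $\Psi$ is either identically $+\infty$ or convex and bounded, so it is constant there. A minimizing sequence for $\Psi$ in $\operatorname{Dom}\Psi$ stays in a level set of $\Phi$. Translating its terms by elements of $V$, we obtain a bounded minimizing sequence. By reflexivity a subsequence converges weakly. Its limit minimizes $\Psi$, since functionals in $\Gamma_0(X)$ are weakly lower semicontinuous. □

Keeping only one of the $g_n$ gives the companion result [1, Theorem 4.11], again without reflexivity.

**Theorem 4.3.** *Let $X$ be a real Banach space, and suppose that $\Phi\in\Gamma_0(X)$ has a minimizer and is not semicoercive. For all $\varepsilon,R>0$ there is $\Psi\in\Gamma_0(X)$ with $\Phi-\varepsilon\le\Psi\le\Phi$ such that $\operatorname{argmin}\Psi$ is nonempty and all its points have norm at least $R$.*

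**Proof of Theorem 4.3.** Normalize $\Phi$ by (2) and fix $n\ge R+\|u\|$. The functional $\max\{\Phi-2,\,g_n,\,0\}$ belongs to $\Gamma_0(X)$ and lies between $\Phi-2$ and $\Phi$. It takes its minimum value $0$ at $a_n$, and it is positive where $\|x\|<n$. Undoing the normalization translates its minimizers by $u$, so their norms remain at least $R$. □

## 5. Concluding remarks

Theorems 4.1 and 4.11 of [1] are stated under either of two hypotheses. Hypothesis (b) includes the failure of semicoercivity. Hypothesis (a) is that the zero set of the recession functional

$$\Phi_\infty(v)=\sup_{t>0}\frac{\Phi(u+tv)-\Phi(u)}{t},\qquad u\in\operatorname{argmin}\Phi,$$

is not a subspace. This also excludes semicoercivity. Indeed, let $\Phi$ be semicoercive with respect to $V$. Then $\Phi_\infty$ vanishes on $V$. Conversely, if $\Phi_\infty(v)=0$, the ray $u+\mathbb R_+v$ lies in a level set, hence within bounded distance of $V$, and so $v\in V$. Theorems 4.1 and 4.3 above thus cover both cases.

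Reflexivity enters only in Theorem 4.2 (ii), and there it cannot be removed. By James's theorem [4], every nonreflexive Banach space carries some $f\in X^*$ that does not attain its norm on the closed unit ball. The indicator functional $\Phi$ of that ball is coercive, yet its uniform perturbations $\Phi+\varepsilon f$, $\varepsilon>0$, have no minimizer.

## References

[1] S. Adly, E. Ernst, M. Théra: A characterization of convex and semicoercive functionals, J. Convex Anal. 8 (2001) 127–148.

[2] H. Brezis: Functional Analysis, Sobolev Spaces and Partial Differential Equations, Springer, New York, 2011.

[3] J. M. F. Castillo, M. González, P. L. Papini: On nested sequences of convex sets in a Banach space, arXiv:1406.6725 (2014).

[4] R. C. James: Characterizations of reflexivity, Studia Math. 23 (1964) 205–216.

[5] R. T. Rockafellar: Convex Analysis, Princeton Univ. Press, Princeton, 1970.
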